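\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A note on the best pivot order in Gaussian elimination\\ for Higham matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A=B+\ii C$ be an $n\times n$ generalized Higham matrix, so that $B$ and $C$ are Hermitian positive definite, and let $\kappa$ be the larger of their condition numbers. The growth factor of $A$ is bounded for every order of the diagonal pivots, but the size of its triangular factors depends on the order. We ask what the best order achieves. In exact arithmetic, a randomized pivoting rule keeps the entries of $|L||U|$ below $O(\sqrt{\log n})\max|a_{ij}|$ with high probability. In the norm induced by $B+C$, the worst-case growth of the factors under the best order is $\Theta(\sqrt{\min\{n,\log\kappa\}})$ when $\kappa\ge n$, and it is $O(\log 2\kappa)$ in every dimension.
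\end{abstract}

\section{Introduction}\label{sec1}

We study Gaussian elimination for the linear system
\begin{equation}
Ax=b,\qquad A=B+\ii C\in\mathbb{C}^{n\times n},\qquad n\ge2,
\end{equation}
where $B$ and $C$ are Hermitian positive definite. Such an $A$ is a \emph{generalized Higham matrix} \cite{GIK}, and it is a \emph{Higham matrix} if $B$ and $C$ are real \cite{H98}. These matrices occur, for example, in Pad\'e time stepping for parabolic equations.

Throughout, $\le$ between Hermitian matrices is the Loewner order, $\|\cdot\|$ is the spectral norm, $\kappa(\cdot)$ is the spectral condition number, and $c,c_0,c_1,\dots$ are positive absolute constants. We put
$$
H=B+C,\qquad \kappa=\max\{\kappa(B),\kappa(C)\}\ge\kappa(H).
$$

Work on this class has concentrated on the growth factor $\rho_n(A)$, the largest modulus of an entry met during elimination divided by $\max|a_{ij}|$. For Higham matrices, George, Ikramov and Kucherov \cite{GIK} obtained $\rho_n(A)<3$, and Drury \cite{Drury} proved Higham's conjecture $\rho_n(A)\le2$. Guo, Gu and Li \cite{GGL} stated the refinement
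\begin{equation}\label{eq:rho}
\rho_n(A)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2}.
\end{equation}
Zhang \cite{Zhang} identified gaps in their argument and proved \eqref{eq:rho} for Higham matrices. These bounds hold for every order of the diagonal pivots, so they give no reason to prefer one order to another.

The backward error of elimination, however, is bounded in terms of $|L||U|$ \cite[Theorem 9.3]{HBook}, and here the order matters. Let $\pi=(p_1,\dots,p_n)$ be a pivot order. Let $A^{(k)}$ be the active matrix after $k$ steps, padded with zeros, and let $d_k=a^{(k-1)}_{p_kp_k}$. We write $A=LU$, where
$$
Le_k=A^{(k-1)}e_{p_k}/\sqrt{d_k},\qquad e_k^{\top}U=e_{p_k}^{\top}A^{(k-1)}/\sqrt{d_k}.
$$
These factors are triangular up to the permutation, and the normalization does not affect $|L||U|$. Define
\begin{equation}
\gamma(A,\pi)=\frac{\max_{i,j}(|L||U|)_{ij}}{\max_{i,j}|a_{ij}|},\qquad
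\chi(A,\pi)=\max\bigl\{\|H^{-1/2}L\|^2,\ \|UH^{-1/2}\|^2\bigr\}.
\end{equation}
Thus $\chi$ is the least number with $LL^*\le\chi H$ and $U^*U\le\chi H$. Since $h_{ii}\le\sqrt2|a_{ii}|$, the Cauchy--Schwarz inequality gives $\gamma\le\sqrt2\,\chi$.

For a fixed order, the classical estimate of $|L||U|$ by Golub and Van Loan \cite{GVL} carries a factor $n$. The results of Feischl \cite{Feischl} and Gantumur \cite{Gantumur} on matrices with uniformly invertible leading submatrices lead to a smaller power of $n$. Some power is unavoidable without pivoting, as Section \ref{sec3} shows.

In this note we ask how small $\gamma$ and $\chi$ become when the order is chosen well. We prove that every generalized Higham matrix has an order with
$$
\gamma(A,\pi)\le c\sqrt{\log n},\qquad \chi(A,\pi)\le c\sqrt{\log(n\kappa)},
$$
and that a randomized rule which looks only at $H$ finds one with high probability. Simply drawing each pivot with probability proportional to its modulus gives $\gamma\le c\log n$ with high probability. We also prove that some order satisfies
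$$
\chi(A,\pi)\le c\log2\kappa,
$$
which, like \eqref{eq:rho}, does not involve $n$. In the other direction, we construct Higham matrices with $\chi\ge c\sqrt{\min\{n,\log2\kappa\}}$ for \emph{every} order. This determines the worst case of $\min_\pi\chi$ up to a constant factor when $\kappa\ge n$.

The closest earlier result that we know is due to Kashin and appears in Oswald and Zhou \cite[Theorem 3]{OZ}: a Hermitian matrix can be reordered so that its triangular part has norm at most a constant times its own. We adapt that argument to matrices near the identity in Lemma \ref{lem:near}. Our simpler rule is the analogue of randomly pivoted Cholesky \cite{CETW}, which was designed for low-rank approximation.

Section \ref{sec2} contains the bounds and their proofs. Section \ref{sec3} gives an example, and Section \ref{sec4} states what remains open.

\section{Results}\label{sec2}

For index sets $E,J$, let $Y[E,J]$ denote a submatrix of $Y$, let $Y[E]=Y[E,E]$, and let
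$$
Y^E=Y-Y[:,E]\,Y[E]^{-1}Y[E,:]
$$
be the Schur complement $Y/Y[E]$ padded with zeros. For an ordered partition $J_1,\dots,J_m$ of the indices, put $E_\ell=J_1\cup\dots\cup J_\ell$ and $E_0=\emptyset$. We call the matrices $Y^{E_{\ell-1}}[J_\ell]$ the \emph{block pivots} of $Y$. If $Y>0$, then
\begin{equation}\label{eq:between}
(Y^{-1}[J_\ell])^{-1}\le Y^{E_{\ell-1}}[J_\ell]\le Y[J_\ell].
\end{equation}
In particular, splitting a block into consecutive blocks does not increase the condition numbers of the block pivots.

We use three known results.

\begin{lemma}[\cite{MSS}]\label{lem:pave}
For each $\varepsilon>0$ there is $r(\varepsilon)\ge2$ such that the indices of any square matrix $Y$ can be partitioned into at most $r(\varepsilon)$ sets $J$ with $\|Y[J]-y_{pp}I\|\le\varepsilon\|Y\|$ for all $p\in J$.
\end{lemma}

This is the paving theorem, usually stated for Hermitian matrices with zero diagonal. The form above follows by paving the Hermitian and skew-Hermitian parts, intersecting the partitions, and grouping nearly equal diagonal entries.

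\begin{lemma}[\cite{KLS}]\label{lem:half}
If $\sum_pv_pv_p^*\le bI$ and $\|v_p\|^2\le\varepsilon$ for all $p$, then some index set $J$ satisfies
$\bigl\|2\sum_{p\in J}v_pv_p^*-\sum_pv_pv_p^*\bigr\|\le4\sqrt{b\varepsilon}$.
\end{lemma}

\begin{lemma}[Pick; see \cite{Garnett}]\label{lem:pick}
Let $z_1,\dots,z_m$ be distinct points of the open unit disc, let $\beta>0$, and suppose that $[(\beta^2-f_p\bar f_q)/(1-z_p\bar z_q)]\ge0$. Then there is an analytic function $g$ on the disc with $|g|\le\beta$ and $g(z_p)=f_p$ for all $p$.
\end{lemma}

Our first aim is to compare elimination on $A$ with elimination on positive definite matrices. Put
$$
A(z)=e^{-z}B+e^{z}C,\qquad \zeta=\ii\pi/4,\qquad X=H^{1/2}=(x_1,\dots,x_n),
$$
so that $A=e^{\zeta}A(\zeta)$ and $H=A(0)$. Define
$$
M^E(z)=X^{-1}A(z)^EX^{-1},\qquad R^E=M^E(0),\qquad \phi_y(z)=\frac1{\cosh z+y\sinh z}.
$$
Then $R^E$ is the orthogonal projector onto $\{x_p:p\in E\}^\perp$. The next lemma is a finite form of the classical representation of operator monotone functions.

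\begin{lemma}\label{lem:rep}
For each $E$ there are finitely many $y_j\in[-1,1]$ and matrices $\Omega_j\ge0$ with $\sum_j\Omega_j=R^E$ such that $M^E(z)=\sum_j\phi_{y_j}(z)\Omega_j$ for real $z$ and for $z=\zeta$.
\end{lemma}

\begin{proof}
Let $T=X^{-1}(C-B)X^{-1}$ and $s=\tanh z$. Then $\|T\|<1$ and $X^{-1}A(z)X^{-1}=(I+sT)\cosh z$. Partition $T$ along $\ker R^E\oplus\operatorname{ran}R^E$. Write the spectral decomposition $T_{11}=\sum_jy_j\Pi_j$, and put $\Omega_j=T_{21}\Pi_jT_{12}/(1-y_j^2)$. The only nonzero block of $M^E(z)/\cosh z$ is
$$
I+sT_{22}-s^2T_{21}(I+sT_{11})^{-1}T_{12}
=\sum_j\frac{1-s^2}{1+y_js}\,\Omega_j+\Bigl(I+sT_{22}-\sum_j(1-y_js)\Omega_j\Bigr).
$$
The bracket is affine in $s$. At $s=\pm1$ it is a Schur complement of $I\pm T>0$. It therefore equals $(1-s)\Omega_++(1+s)\Omega_-$ with $\Omega_\pm\ge0$, which gives two more terms of the same form, with $y=\pm1$. Finally, $(1-s^2)\cosh z/(1+ys)=\phi_y(z)$, and $z=0$ gives the sum of all the $\Omega_j$.
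\end{proof}

By the Cauchy--Schwarz inequality, $\|\sum_j\alpha_j\Omega_j\|\le\max_j|\alpha_j|$ for any scalars $\alpha_j$. Since $\phi_y(\zeta)=\sqrt2/(1+\ii y)$, we obtain $M^E(z)=R^EM^E(z)R^E$ and
\begin{equation}\label{eq:M}
e^{-|t|}R^E\le M^E(t)\le e^{|t|}R^E\ \ (t\in\mathbb{R}),\qquad
\|M^E(\zeta)\|\le\sqrt2,\qquad \operatorname{Re}M^E(\zeta)\ge R^E/\sqrt2,
\end{equation}
where $\operatorname{Re}$ denotes the Hermitian part. In terms of entries,
\begin{equation}\label{eq:entries}
|a^E_{pq}|^2\le2h^E_{pp}h^E_{qq},\qquad |a^E_{pp}|\ge h^E_{pp}/\sqrt2.
\end{equation}

\begin{lemma}\label{lem:split}
For $0<\eta\le1$ there are finitely many $t_j\in\mathbb{R}$ and $\nu_j\in\mathbb{C}$, depending only on $\eta$, with $\sum_j|\nu_j|e^{|t_j|}\le3/\eta$, such that for every $E$,
\begin{equation}\label{eq:split}
M^E(\zeta)=\sum_j\nu_jM^E(t_j)+4\eta N^E,\qquad N^E=R^EN^ER^E,\qquad\|N^E\|\le1.
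\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=e^{-\pi\lambda/4}$. For $y=-\tanh a$ we have $\phi_y(z)=\cosh a/\cosh(z-a)$. The function $f(z)=e^{\ii\lambda z}\phi_y(z)/\cosh2z$ satisfies $f(z+\ii\pi)=-\eta^4f(z)$. Its poles in $0<\operatorname{Im}z<\pi$ are $\zeta$, $3\zeta$ and $a+2\zeta$. The residue theorem gives
$$
\frac{1+\eta^4}{\pi\eta}\int_{\mathbb{R}}\frac{e^{\ii\lambda t}\phi_y(t)}{\cosh2t}\,dt
=\phi_y(\zeta)-\eta^2\phi_y(3\zeta)-2\eta e^{\ii\lambda a}\frac{\cosh a}{\cosh2a}.
$$
As $|\phi_y(3\zeta)|\le\sqrt2$, the left side differs from $\phi_y(\zeta)$ by at most $(2+\sqrt2)\eta$. By continuity this also holds for $y=\pm1$. Moreover,
$$
0<\phi_y(t)\le e^{|t|},\qquad \frac{1+\eta^4}{\pi\eta}\int_{\mathbb{R}}\frac{e^{|t|}}{\cosh2t}\,dt\le\frac8{\pi\eta}<\frac3\eta.
$$
A sufficiently fine Riemann sum over a long interval therefore gives $t_j,\nu_j$ with the required bound and with $|\phi_y(\zeta)-\sum_j\nu_j\phi_y(t_j)|\le4\eta$ for all $y\in[-1,1]$. Now apply Lemma \ref{lem:rep}.
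\end{proof}

Suppose that the first $s$ pivots are divided into consecutive blocks $J_1,\dots,J_m$. Let $G_\ell$ be the block pivots of $H$, and let $L_\ell U_\ell$ be those of $A$, factored in the given order. The matrix
$$
V_\ell=R^{E_{\ell-1}}X[:,J_\ell]\,G_\ell^{-1/2}
$$
has orthonormal columns.

\begin{lemma}\label{lem:master}
Let $\Gamma\ge1$, take $\eta=\Gamma^{-1/4}$ in Lemma \ref{lem:split}, and suppose that
\begin{equation}\label{eq:Z}
\Bigl\|\sum_{\ell=1}^mN^{E_{\ell-1}}V_\ell V_\ell^*(N^{E_{\ell-1}})^*\Bigr\|\le\Gamma.
\end{equation}
Then the first $s$ columns of $L$ satisfy
$$
\|X^{-1}L[:,1{:}s]\|^2\le98\,\omega\sqrt\Gamma,\qquad \omega=\max_\ell\|G_\ell^{-1/2}L_\ell\|^2.
$$
Condition \eqref{eq:Z} always holds for $\Gamma=m$. If all blocks are singletons, then $\omega\le\sqrt2$.
\end{lemma}

\begin{proof}
Write $M_\ell=M^{E_{\ell-1}}$ and $Y(z)=(M_1(z)V_1,\dots,M_m(z)V_m)$. At a real argument $t$, block elimination and \eqref{eq:M} give
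$$
M_\ell-M_{\ell+1}=M_\ell V_\ell(V_\ell^*M_\ell V_\ell)^{-1}V_\ell^*M_\ell\ge e^{-|t|}M_\ell V_\ell V_\ell^*M_\ell.
$$
Summing over $\ell$ yields $\|Y(t)\|\le e^{|t|}$. By \eqref{eq:split} and \eqref{eq:Z},
$$
\|Y(\zeta)\|\le3/\eta+4\eta\sqrt\Gamma=7\Gamma^{1/4}.
$$
The $\ell$th block of columns of $X^{-1}L$ is
$$
X^{-1}A^{E_{\ell-1}}[:,J_\ell]\,(L_\ell U_\ell)^{-1}L_\ell
=M_\ell(\zeta)V_\ell\,(V_\ell^*M_\ell(\zeta)V_\ell)^{-1}\,G_\ell^{-1/2}L_\ell.
$$
The middle inverse has norm at most $\sqrt2$ by \eqref{eq:M}, which proves the bound. The last two assertions follow from $\|N^E\|\le1$ and \eqref{eq:entries}.
\end{proof}

The matrix $\ii A^*=C+\ii B$ has the same $H$, and its left factor is $U^*$ up to unimodular column factors. So Lemma \ref{lem:master} applies equally to $U^*$.

We now choose pivots at random so that \eqref{eq:Z} holds with a logarithmic $\Gamma$. Let $E$ be the set of pivots already used, and let $G=H/H[E]$. We consider two rules for the next pivot $p\notin E$.

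\medskip
\noindent\textbf{Rule I.} Choose $p$ with probability proportional to $|a^E_{pp}|$.

\smallskip
\noindent\textbf{Rule II.} Choose $p$ with probability proportional to $w_pg_{pp}$, where $W=\operatorname{diag}(w_p)$ minimizes
\begin{equation}\label{eq:pot}
\tr\bigl[W^{-1}(G^{-1}-W)^{-1}\bigr]\qquad\text{subject to }0<W<G^{-1}.
\end{equation}

The domain in \eqref{eq:pot} is bounded and the function tends to infinity at its boundary, so a minimizer exists. This function is a weighted version of the barrier in \cite{BSS}. The analysis of Rule I uses a convex trace function, as in \cite{Epperly}.

\begin{lemma}\label{lem:pot}
For Rule I put $q=\lceil\log n\rceil$ and $\Psi(G)=\tr G^q$. For Rule II put $q=2$ and let $\Psi(G)$ be the minimum in \eqref{eq:pot}. Give the empty matrix the value $0$. Let $u=R^Ex_p/\|R^Ex_p\|$ and $\theta=\|\E uu^*\|$, and let $G'$ be the active matrix of $H$ after eliminating $p$. Then
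$$
\|G\|^q\le\Psi(G)\le4n\|G\|^q,\qquad \E\Psi(G')\le(1-\theta/11)\Psi(G).
$$
\end{lemma}

\begin{proof}
Note that $G$ is the Gram matrix of the vectors $R^Ex_p$, $p\notin E$.

\emph{Rule I.} The bounds on $\Psi$ are clear. The matrices $F=R^EHR^E$ and $(I-uu^*)F(I-uu^*)$ have the same nonzero eigenvalues as $G$ and $G'$, respectively. By \eqref{eq:entries}, the probability of $p$ is within a factor $2$ of $g_{pp}/\tr G$, so
$$
\frac{F}{2\tr F}\le\E uu^*\le\frac{2F}{\tr F}.
$$
Jensen's inequality, applied in an eigenbasis of the compression of $F$ to $u^\perp$, gives $\Psi(G')\le\Psi(G)-u^*F^qu$. The power mean inequality gives
$$
\tr F^{q+1}\ge(\tr F^q/n)^{1/q}\tr F^q\ge e^{-1}\|F\|\Psi(G).
$$
The expected decrease is thus at least $\|F\|\Psi(G)/(2e\tr F)\ge\theta\Psi(G)/(4e)$, and $4e<11$.

\emph{Rule II.} Put $Q=(G^{-1}-W)^{-1}$. Since $Q\ge G$ and $W^{-1}\ge G$, we have $\Psi(G)\ge\tr G^2$. The trial choice $I/(2\|G\|)$ in \eqref{eq:pot} gives $\Psi(G)\le4\|G\|\tr G$. At the minimizer, differentiation in $w_p$ gives
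\begin{equation}\label{eq:stat}
(QW^{-1}Q)_{pp}=Q_{pp}/w_p^2.
\end{equation}
The inverse of $G'$ is $G^{-1}$ with row and column $p$ deleted. Hence the remaining weights are admissible for $G'$, and $Q$ is replaced by its Schur complement at $p$. By \eqref{eq:stat},
\begin{equation}\label{eq:drop}
\Psi(G')\le\sum_jw_j^{-1}\bigl(Q_{jj}-|Q_{jp}|^2/Q_{pp}\bigr)=\Psi(G)-w_p^{-2}.
\end{equation}
Next, with $S=(I-G^{1/2}WG^{1/2})^{-1}$,
$$
QWQ-3Q+4G=G^{1/2}(S-2I)^2G^{1/2}\ge0.
$$
Multiplying \eqref{eq:stat} by $w_p$ and summing shows that $\tr(W^{-1}QWQ)=\Psi(G)$. Taking the trace of the last display against $W^{-1}$, we get $\Psi(G)\le2\tr(W^{-1}G)$. By \eqref{eq:drop}, the expected decrease is at least
$$
\frac{\tr(W^{-1}G)}{\tr(WG)}\ge\frac{\Psi(G)}{2\tr(WG)}.
$$
It remains to note that $\theta=\|W^{1/2}GW^{1/2}\|/\tr(WG)\le1/\tr(WG)$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{th:random}
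Let $A$ be a generalized Higham matrix and let $0<\delta<1$. With probability at least $1-\delta$, the order produced by Rule II satisfies
$$
\gamma(A,\pi)\le c\sqrt{\log(n/\delta)},\qquad \chi(A,\pi)\le c\sqrt{\log(n\kappa(H)/\delta)}.
$$
With probability at least $1-\delta$, the order produced by Rule I satisfies
$$
\gamma(A,\pi)\le c\log(n/\delta),\qquad \chi(A,\pi)\le c\sqrt{\log(n/\delta)+\log n\,\log\kappa(H)}.
$$
\end{theorem}

\begin{proof}
Fix $\sigma\ge1$, take $q$ from Lemma \ref{lem:pot}, and put $\Lambda=\log(12n\sigma^q/\delta)$, $\Gamma=24\Lambda$ and $\eta=\Gamma^{-1/4}$. Let $u_k,\theta_k$ be the values of $u,\theta$ at step $k$, and let $\Theta_k=\theta_1+\dots+\theta_k$. Each $\theta_k\le1$ is determined by the first $k-1$ pivots. Let $s\le n$ be the largest index with $\|H^{(s-1)}\|\ge\|H\|/\sigma$.

By Lemma \ref{lem:pot}, $e^{\Theta_k/11}$ times the value of $\Psi$ after $k$ steps is a nonnegative supermartingale. By the maximal inequality, it exceeds $3/\delta$ times its initial value with probability at most $\delta/3$. Outside this event, $\Theta_{s-1}\le11\Lambda$.

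We next use the method of \cite{AW}. Put $v_k=N^{E_{k-1}}u_k$ and $Z_k=\sum_{j\le k}v_jv_j^*$. Then $\|v_k\|\le1$, so $e^{v_kv_k^*}\le I+2v_kv_k^*$. Conditionally on the first $k-1$ pivots, $\E v_kv_k^*\le\theta_kI$, and the Golden--Thompson inequality gives
$$
\E\tr e^{Z_k}\le\tr\bigl(e^{Z_{k-1}}\,\E e^{v_kv_k^*}\bigr)\le e^{2\theta_k}\tr e^{Z_{k-1}}.
$$
Thus $e^{-2\Theta_k}\tr e^{Z_k}$ is a supermartingale starting at $n$. Outside an event of probability at most $\delta/3$, we have $\|Z_k\|\le2\Theta_k+\log(3n/\delta)$ for all $k$. Together the two estimates give
$$
\|Z_s\|\le2+23\Lambda\le\Gamma.
$$
The same argument applies to $\ii A^*$. By Lemma \ref{lem:master} with singleton blocks, with probability at least $1-\delta$,
\begin{equation}\label{eq:partial}
\|X^{-1}L[:,1{:}s]\|^2\le139\sqrt\Gamma,\qquad \|U[1{:}s,:]X^{-1}\|^2\le139\sqrt\Gamma.
\end{equation}

For $\sigma=\kappa(H)$ we have $s=n$, which gives the bounds on $\chi$. For the bounds on $\gamma$, take $\sigma=n^2$ and put $h=\max_ih_{ii}\le\sqrt2\max|a_{ij}|$. If $k>s$, then \eqref{eq:entries} gives
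$$
|l_{ik}|^2\le2\sqrt2\,\|H^{(k-1)}\|\le3\|H\|/n^2\le3h/n.
$$
With \eqref{eq:partial}, every row of $L$ has squared norm at most $(139\sqrt\Gamma+3)h$, and so does every column of $U$. The Cauchy--Schwarz inequality now bounds $\gamma$. Replacing $\delta$ by $\delta/2$ makes the bounds on $\gamma$ and $\chi$ hold together.
\end{proof}

To remove the dependence on $n$, we apply Lemma \ref{lem:master} to a small number of large blocks. The next lemma uses a maximal volume argument of the kind familiar from rank-revealing factorizations \cite{GE}, and repeated halving as in \cite{NOU}.

\begin{lemma}\label{lem:blocks}
Let $G>0$ and $\kappa(G)\le K$.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there is an ordered partition, with a number of blocks bounded in terms of $K$ and $\varepsilon$ only, for which all block pivots of $G$ have condition number at most $1+\varepsilon$.
\item[(b)] There is an ordered partition into at most $c(\log2K)^2$ blocks for which all block pivots of $G$ have condition number at most $c_0$.
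\end{enumerate}
\end{lemma}

\begin{proof}
Assume $I\le G\le KI$. For $\beta>1$, put $m=\max\{1,\lceil\log_\beta K\rceil\}$ and $\lambda_\ell=K\beta^{-\ell}$. Among all chains $\emptyset=E_0\subseteq\dots\subseteq E_m$, with $E_m$ the full index set, choose one maximizing
$$
\prod_{\ell=1}^{m-1}\det\bigl(\lambda_\ell^{-1}G[E_\ell]\bigr).
$$
Let $S$ be the $\ell$th block pivot divided by $\lambda_\ell$, and let $p\in E_\ell\setminus E_{\ell-1}$. If $\ell>1$, adding $p$ to $E_{\ell-1}$ multiplies the product by $S_{pp}/\beta$. If $\ell<m$, removing $p$ from $E_\ell$ multiplies it by $(S^{-1})_{pp}$. Hence
\begin{equation}\label{eq:diag}
S_{pp}\le\beta,\qquad (S^{-1})_{pp}\le1.
\end{equation}
The two excluded cases follow from $I\le G\le KI$. Also $\|S\|\le\beta K$ and $\|S^{-1}\|\le K$. We discard empty blocks and subdivide the others.

(a) Take $\beta=(1+\varepsilon)^{1/3}$. Apply Lemma \ref{lem:pave} to $S$ and $S^{-1}$ and intersect the partitions. By \eqref{eq:diag}, we obtain a number of sets $J$, bounded in terms of $K$ and $\varepsilon$, with $S[J]\le\beta^2I$ and $S^{-1}[J]\le\beta I$. The assertion follows from \eqref{eq:between}.

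(b) Take $\beta=2$ and $\tau=10^{-4}$. We claim that if $S$ and $S^{-1}$ have diagonal entries at most $2$, and $\lambda=\|S\|\ge2/\tau$, then some set $J$ satisfies
\begin{equation}\label{eq:peel}
(\tau/4)I\le S[J]\le(3/\tau)I,\qquad \|S/S[J]\|\le\lambda/2.
\end{equation}
Let $Q=\tau(\tau I+S)^{-1}$, and let $f_p$ and $g_p$ be the columns of $(S/\lambda)^{1/2}$ and $Q^{1/2}$. Then $\|f_p\|^2\le2/\lambda\le\tau$ and $\|g_p\|^2\le2\tau$. Choose $j\ge1$ with $\tau\lambda/2<2^j\le\tau\lambda$. We construct sets $D_1\supseteq\dots\supseteq D_j$, and write
$$
F_0=S/\lambda,\qquad F_k=2^k\sum_{p\in D_k}f_pf_p^*.
$$
Lemma \ref{lem:half}, applied to $f_p\oplus g_p$ with $b=2$, gives $D_1$ with $\|F_1-F_0\|\le10\sqrt\tau$ and $\|Q[D_1]\|\le3/4$. As long as $\|F_k\|\le2$, the same lemma applied to $2^{k/2}f_p$, $p\in D_k$, gives $D_{k+1}$ with
$$
\|F_{k+1}-F_k\|\le4\sqrt{2^{k+2}/\lambda}.
$$
All these errors add up to at most $30\sqrt\tau<1/2$, so the construction reaches $J=D_j$.

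Now $\|S[J]\|=2^{-j}\lambda\|F_j\|\le3/\tau$, and $S\ge\tau(I-Q)$ gives $S[J]\ge(\tau/4)I$. If $P$ is the orthogonal projector onto $\{f_p:p\in J\}^\perp$, then
$$
\|S/S[J]\|=\lambda\|PF_0P\|=\lambda\|P(F_0-F_j)P\|\le\lambda/2.
$$
This proves \eqref{eq:peel}.

If $\|S\|\ge2/\tau$, we place $J$ first and continue with $S/S[J]$. Otherwise, if $\|S^{-1}\|\ge2/\tau$, we apply the claim to $S^{-1}$ and place the resulting set $J$ last. Its block pivot is $(S^{-1}[J])^{-1}$, and we continue with $S[J^c]=(S^{-1}/S^{-1}[J])^{-1}$. Neither operation increases the norms or the diagonal entries of $S$ and $S^{-1}$, and each halves one of the two norms. After at most $2\log_2(2K)$ operations both norms are below $2/\tau$, and the remaining indices form one block. This proves (b) with $c_0=12/\tau^2$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $r=r(1/4)$ be as in Lemma \ref{lem:pave}. If $\|S-I\|\le\tau\le1/8$, then after a symmetric permutation $S=\widehat LD\widehat U$, with $D$ diagonal and with unit triangular factors satisfying $\|\widehat L\|,\|\widehat U\|\le e^{4r\tau}$.
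\end{lemma}

\begin{proof}
We use induction on the order of $S$, the scalar case being trivial. Pave $S-I$ with $\varepsilon=1/4$ into at least two and at most $r$ nonempty sets. Every Schur complement $S/S[E]$ differs from $S[E^c]$ by at most $\tau^2/(1-\tau)\le\tau/7$ in norm, and hence from $I$ by at most $8\tau/7$. Each block column or row of multipliers therefore has norm at most $2\tau$. So the block unit triangular factors have norm at most $1+2r\tau$.

Each block pivot is within $\tau/4+\tau/7$ of some $s_{pp}I$, where $|s_{pp}|\ge7/8$. After division by $s_{pp}$ it is within $\tau/2$ of $I$. Ordering each block by induction gives the bound $(1+2r\tau)e^{2r\tau}\le e^{4r\tau}$.
\end{proof}

\begin{theorem}\label{th:free}
Every generalized Higham matrix has a pivot order with $\chi(A,\pi)\le c\log(2\kappa(H))$.
\end{theorem}

\begin{proof}
Start with the partition given by Lemma \ref{lem:blocks}(b) for $H$. Take $t_j,\nu_j$ from Lemma \ref{lem:split} for $\eta_0=1/200$. By \eqref{eq:M}, the block pivots of $A(t_j)$ have condition number at most $c_0e^{2|t_j|}$. Apply Lemma \ref{lem:blocks}(a) inside every block, successively for $H$ and for each $A(t_j)$. We obtain $m\le c(\log2\kappa(H))^2$ blocks for which the block pivots of all these matrices have condition number at most $1+\eta_0^2$.

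Fix a block, and let $g$ be the smallest eigenvalue of $G_\ell$. The smallest eigenvalue $\alpha_j$ of the corresponding block pivot of $A(t_j)$ is at most $e^{|t_j|}g$. Put $\alpha=\sum_j\nu_j\alpha_j$. By \eqref{eq:split}, the block pivot $S$ of $A(\zeta)$ satisfies
$$
\|S-\alpha I\|\le(3/\eta_0)\eta_0^2g+4\eta_0\|G_\ell\|\le11\eta_0g.
$$
By \eqref{eq:entries}, $|\alpha|\ge(1/\sqrt2-11\eta_0)g$, so $\|S/\alpha-I\|\le1/8$. Order the block by Lemma \ref{lem:near}. Its scalar pivots have modulus at most $3g$, again by \eqref{eq:entries}. Hence
$$
\|G_\ell^{-1/2}L_\ell\|^2\le3e^{r},\qquad\|U_\ell G_\ell^{-1/2}\|^2\le3e^{r}.
$$
Lemma \ref{lem:master} with $\Gamma=m$, applied to $A$ and to $\ii A^*$, gives $\chi(A,\pi)\le294e^r\sqrt m$.
\end{proof}

Finally, we construct matrices for which no order helps.

\begin{theorem}\label{th:lower}
For $m\ge1$, put $t_p=\frac{\pi}{16}\bigl(1+\frac{2p-1}m\bigr)$ and
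\begin{equation}\label{eq:example}
a_{pq}=\csc(t_p+t_q)+\ii\sec(t_p+t_q),\qquad 1\le p,q\le m.
\end{equation}
Then $A$ is a Higham matrix, $\kappa(B)=\kappa(C)\le2^{10m}$, and $\chi\ge\sqrt m/20$ for every pivot order.
\end{theorem}

\begin{proof}
Let $K=[2\csc(2t_p+2t_q)]$ and $\Delta=\operatorname{diag}(e^{\ii t_p})$, so that $A=\Delta K\Delta$. Recall that
$$
\csc t=\int_{\mathbb{R}}\frac{e^{tx}}{1+e^{\pi x}}\,dx,\qquad0<t<\pi.
$$
Thus $B$, $C$ and $K$ are the Gram matrices of the functions $e^{t_px}$ for the weights $1/(1+v^2)$, $v/(1+v^2)$ and $1/(1+v)$, where $v=e^{\pi x/2}$. All three are positive definite, and $(1+v)^2\le2(1+v^2)$ gives $H\le2K$.

For any order, $L$ is $\Delta$ times the corresponding Cholesky factor of $K$, up to the signs of the columns. Therefore
$$
\Delta K\Delta^*=LL^*\le\beta^2K,\qquad\text{where }\beta=\sqrt{2\chi}\ge1.
$$
Put $\psi_p=2t_p-\pi/4$ and $z_p=\tan\psi_p\in(-1/2,1/2)$. Then $K_{pq}=2\sec\psi_p\sec\psi_q/(1-z_pz_q)$. Lemma \ref{lem:pick} gives an analytic $g$ on the unit disc with $|g|\le\beta$ and
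$$
g(z_p)=e^{\ii\psi_p/2}=(1+\ii z_p)^{1/4}/(1-\ii z_p)^{1/4},
$$
where all roots are principal. With $\varepsilon=\beta^{-4}$, define
$$
f(z)=\frac{(1+\ii z)^{1/4}-g(z)(1-\ii z)^{1/4}}{(1+\varepsilon-\ii z)^{1/4}}.
$$
This function vanishes at every $z_p$. Since $|1+\varepsilon-\ii z|\ge\max\{\varepsilon,|1-\ii z|\}$, we have $|f|\le2.2\beta$ on the disc. For $r=1-\varepsilon/16$,
$$
|f(-\ii r)|\ge\tfrac12(17\varepsilon/16)^{-1/4}\ge0.49\beta.
$$
Dividing $f$ by the Blaschke product with zeros $z_p$ and using the maximum principle, we find
$$
\frac1{25}\le\prod_{p=1}^m\Bigl(1-\frac{(1-r^2)(1-z_p^2)}{1+r^2z_p^2}\Bigr)\le e^{-3m\varepsilon/80}.
$$
Hence $m\varepsilon\le100$, that is, $\chi\ge\sqrt m/20$.

It remains to estimate the condition numbers. Since $t_p+t_{m+1-p}=\pi/4$, reversing the indices turns $B$ into $C$. Cauchy's determinant formula and $|\sin(t_p-t_q)|\ge|p-q|/(4m)$ give
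$$
(B^{-1})_{pp}=\sin2t_p\prod_{q\ne p}\frac{\sin^2(t_p+t_q)}{\sin^2(t_p-t_q)}
\le\Bigl(\frac{(4m)^{m-1}}{(p-1)!\,(m-p)!}\Bigr)^2\le(8e)^{2m-2}.
$$
As $\tr B\le3m$, we conclude that $\kappa(B)\le\tr B\,\tr B^{-1}\le3m^2(8e)^{2m-2}\le2^{10m}$.
\end{proof}

\begin{corollary}\label{cor:main}
For $n\ge2$ and $\kappa\ge1$, let $\chi^*(n,\kappa)$ be the supremum of $\min_\pi\chi(A,\pi)$ over all $n\times n$ Higham matrices with $\kappa(B),\kappa(C)\le\kappa$. Then
$$
c_1\sqrt{\min\{n,\log2\kappa\}}\le\chi^*(n,\kappa)\le c_2\min\bigl\{\sqrt n,\ \sqrt{\log(n\kappa)},\ \log2\kappa\bigr\}.
$$
In particular, $\chi^*(n,\kappa)=\Theta(\sqrt{\min\{n,\log\kappa\}})$ for $\kappa\ge n$. The same statements hold for generalized Higham matrices.
\end{corollary}

\begin{proof}
The three upper bounds come from Lemma \ref{lem:master} with $\Gamma=n$, Theorem \ref{th:random} with $\delta=1/2$, and Theorem \ref{th:free}. For the lower bound, take \eqref{eq:example} with
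$$
m=\max\bigl\{1,\min\{n,\lfloor\tfrac1{10}\log_2\kappa\rfloor\}\bigr\},
$$
and form its direct sum with $a_{11}I_{n-m}$. This leaves both condition numbers unchanged and does not decrease $\chi$.
\end{proof}

\section{An example}\label{sec3}

We now show that a poor order can also be seen in the entrywise quantity $\gamma$, even when $H$ is well conditioned.

Let $A=LL^{\top}$ be the matrix \eqref{eq:example} with $m=n-1$, in the natural order, and let $H=TT^{\top}$ be the Cholesky factorization. The Higham matrix $A_1=T^{-1}AT^{-\top}$ has real and imaginary parts adding up to $I$, so $\|A_1\|\le1$. Its triangular factor $L_1=T^{-1}L$ satisfies $\|L_1\|^2\ge\sqrt m/20$ by Theorem \ref{th:lower}. Splitting a singular vector into real and imaginary parts, we find a real unit vector $x$ with $\|x^{\top}L_1\|^2\ge\sqrt m/40$. Put
$$
A_2=\begin{pmatrix}A_1&A_1x\\ x^{\top}A_1&x^{\top}A_1x+1+\ii\end{pmatrix}.
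$$
This is an $n\times n$ Higham matrix with entries of modulus less than $2.5$. The last row of its triangular factor begins with $x^{\top}L_1$, so the natural order gives
$$
\gamma\ge\sqrt{n-1}/100.
$$
On the other hand, the sum of the real and imaginary parts of $A_2$ has its eigenvalues in $\{1,2\pm\sqrt2\}$. By Theorem \ref{th:random}, Rules I and II give $\gamma=O(\log n)$ and $\gamma=O(\sqrt{\log n})$ with high probability. By Theorem \ref{th:free}, some order gives $\gamma=O(1)$. The growth factor is at most $2$ in all four cases.

\section{Conclusions}\label{sec4}

For generalized Higham matrices, diagonal pivoting reduces the worst-case growth of the triangular factors from a power of $n$ to $O(\sqrt{\log n})$ entrywise. In the norm induced by $B+C$, Corollary \ref{cor:main} gives the exact order of the best attainable growth for $\kappa\ge n$. All results concern the exact factors, and the constants have not been optimized.

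Two points are not settled here. Our bounds on $\chi^*(n,\kappa)$ do not match when $\kappa\to\infty$ with $\log\kappa=o(\log n)$. Also, the lower bound for all orders concerns $\chi$ only, and we do not know whether $\min_\pi\gamma(A,\pi)$ is bounded by an absolute constant.

\begin{thebibliography}{99}
\bibitem{AW} R. Ahlswede, A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002), 569--579.
\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704--1721.
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber, Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations, Comm. Pure Appl. Math. 78 (2025), 995--1041.
\bibitem{Drury} S. W. Drury, Fischer determinantal inequalities and Higham's conjecture, Linear Algebra Appl. 439 (2013), 3129--3133.
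\bibitem{Epperly} E. N. W. Epperly, A new analysis of the randomly pivoted Cholesky algorithm, arXiv:2608.20633.
\bibitem{Feischl} M. Feischl, Inf-sup stability implies quasi-orthogonality, Math. Comp. 91 (2022), 2059--2094.
\bibitem{Gantumur} T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods, arXiv:2609.16265.
\bibitem{Garnett} J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981, Chapter I.
\bibitem{GIK} A. George, Kh. D. Ikramov, A. B. Kucherov, On the growth factor in Gaussian elimination for generalized Higham matrices, Numer. Linear Algebra Appl. 9 (2002), 107--114.
\bibitem{GVL} G. H. Golub, C. Van Loan, Unsymmetric positive definite linear systems, Linear Algebra Appl. 28 (1979), 85--97.
\bibitem{GE} M. Gu, S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996), 848--869.
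\bibitem{GGL} Q.-P. Guo, X.-M. Gu, H.-B. Li, A note on the growth factor in Gaussian elimination for Higham matrices, arXiv:1305.5211.
\bibitem{H98} N. J. Higham, Factorizing complex symmetric matrices with positive definite real and imaginary parts, Math. Comp. 67 (1998), 1591--1599.
\bibitem{HBook} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.
\bibitem{KLS} R. Kyng, K. Luh, Z. Song, Four deviations suffice for rank 1 matrices, Adv. Math. 375 (2020), 107366.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, N. Srivastava, Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem, Ann. of Math. 182 (2015), 327--350.
\bibitem{NOU} S. Nitzan, A. Olevskii, A. Ulanovskii, Exponential frames on unbounded sets, Proc. Amer. Math. Soc. 144 (2016), 109--118.
\bibitem{OZ} P. Oswald, W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.
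\bibitem{Zhang} T. Zhang, Sharp condition-number bounds for growth factors of Higham matrices in Gaussian elimination, arXiv:2604.23024.
\end{thebibliography}
\end{document}
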